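\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\cb}[1]{{\boldsymbol{#1}}}
\newcommand{\bA}{\cb{A}}\newcommand{\bB}{\cb{B}}\newcommand{\bF}{\cb{F}}
\newcommand{\bG}{\cb{G}}\newcommand{\bI}{\cb{I}}\newcommand{\bJ}{\cb{J}}
\newcommand{\bM}{\cb{M}}\newcommand{\bO}{\cb{O}}\newcommand{\bQ}{\cb{Q}}
\newcommand{\bR}{\cb{R}}\newcommand{\bS}{\cb{S}}\newcommand{\bV}{\cb{V}}
\newcommand{\bW}{\cb{W}}\newcommand{\bX}{\cb{X}}
\newcommand{\be}{\cb{e}}\newcommand{\bff}{\cb{f}}\newcommand{\bg}{\cb{g}}
\newcommand{\bh}{\cb{h}}\newcommand{\bo}{\cb{o}}\newcommand{\br}{\cb{r}}
\newcommand{\bs}{\cb{s}}\newcommand{\bu}{\cb{u}}\newcommand{\bv}{\cb{v}}
\newcommand{\bw}{\cb{w}}\newcommand{\bx}{\cb{x}}\newcommand{\by}{\cb{y}}
\newcommand{\bxi}{\cb{\xi}}\newcommand{\bzeta}{\cb{\zeta}}
\newcommand{\bphi}{\cb{\varphi}}\newcommand{\bpsi}{\cb{\psi}}
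\newcommand{\bGam}{\cb{\Gamma}}\newcommand{\bTh}{\cb{\Theta}}
\newcommand{\bSig}{\cb{\Sigma}}\newcommand{\bPhi}{\cb{\Phi}}
\newcommand{\bPsi}{\cb{\Psi}}
\newcommand{\Ga}{\mathcal{G}_\alpha}\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\col}{col}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Exact Step-Size Limits of Diffusion LMS for Clustered\\ Multitask Networks with Correlated Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion LMS allows a clustered network to estimate several related parameter vectors at once. Its standard step-size condition assumes regressors that are independent over time, and we show that weak correlation can make it wrong by an arbitrarily large factor. In this paper, the regressors are memoryless functions of a stationary Gaussian process that need not be Markov, and whose correlation is known only through one coefficient $\alpha<1$. For every network with a symmetric positive definite combination matrix, we determine the exact step-size limit for convergence in the mean under all such processes, and the exact limit for mean-square stability. For general left-stochastic matrices, we obtain a node-wise condition and a bias estimate that contain the mean stability theorem of Chen, Richard and Sayed as the case $\alpha=0$. Closed-form bounds are given for bounded and for Gaussian regressors.
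\end{abstract}

\section{Introduction}

Adaptive networks learn from streaming data through local exchanges, and diffusion strategies are a standard way to organize these exchanges~\cite{Sayed}. Chen, Richard and Sayed~\cite{CRS} extended diffusion LMS to networks whose clusters pursue distinct but similar tasks. For regressors that are independent over time and space, they established convergence in the mean when
\begin{equation}\label{eq:old}
0<\mu<\frac{2}{\max_k\lambda_{\max}(\bR_k)+2\tau\max_k q_k},
\end{equation}
where $\bR_k$ is a local regression covariance and $\tau q_k$ is the total regularization weight at node $k$. They also gave the bias, and mean-square stability for sufficiently small step-sizes. Later works cover asymmetric regularization~\cite{CRS2}, asynchronous networks~\cite{Async}, general costs~\cite{Graphs} and learned task graphs~\cite{Wan}. They rely on independent regressors or on conditionally unbiased gradient noise.

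Measured signals are usually correlated over time. For a single filter, stability at small step-sizes is known under mixing or drift conditions~\cite{GLW,PV,Durmus}, while dependence can also destroy all stationary moments~\cite{LiWu}. Markovian data have been studied through transfer operators~\cite{Mous} and from a minimax viewpoint~\cite{Bresler}. Exact moment equations are available for short filters with a fully specified input model~\cite{DP}. For single-task diffusion, correlated regressors are treated in~\cite{PS,XG}. To our knowledge, these works do not identify how large the step-size can be when only the strength of the correlation is known.

We answer this question for the multitask strategy of~\cite{CRS}. The largest eigenvalue in~\eqref{eq:old} is replaced by an effective eigenvalue that depends on the network, on the regressors at a single instant, and on a correlation coefficient $\alpha$. Theorems~\ref{th:mean} and~\ref{th:ms} give stability below the resulting limits, and Theorem~\ref{th:conv} gives divergence above them. No small step-size approximation is made. The main tool is a decoupling inequality for ordered products of matrix-valued functions of a Gaussian process. Scalar inequalities of this type appear in~\cite{KLS,CDP}. They do not suffice here, because $\|\bI-\mu\bx\bx^\top\|\ge1$ for every $\bx$ of length at least two.

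\medskip\noindent\textbf{Notation.} Vectors and matrices are written in boldface, $\|\cdot\|$ is the Euclidean or operator norm, and $\preceq$ is the semidefinite order. The symbols $\otimes$ and $\odot$ stand for the Kronecker and entrywise products. The standard Gaussian measure on $\mathbb{R}^D$ is $\gamma_D$. The spaces $\cL^p$ and the mean $E\{\bF\}$ of a function $\bF$ refer to this measure. Traces of matrices and of operators are $\tr$ and $\Tr$.

\section{Network model and problem formulation}

\subsection{Clustered multitask network}

The $N$ nodes are partitioned into clusters. Node $k$ observes $d_k(n)=\bx_k^\top(n)\bw_k^\star+z_k(n)$, where $\bw_k^\star\in\mathbb{R}^L$ is common to its cluster. The noise vector $\col\{z_k(n)\}$ is i.i.d.\ over time, has zero mean and finite variance, and is independent of the process that generates the regressors. From a deterministic initial condition, the nodes run the strategy of~\cite{CRS}:\footnote{We write it in the form that agrees with the error analysis in~\cite{CRS}.}
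\begin{equation}\label{eq:atc}
\begin{split}
\bpsi_k(n+1)&=\bw_k(n)+\mu\sum_\ell c_{\ell k}\big[d_\ell(n)-\bx_\ell^\top(n)\bw_k(n)\big]\bx_\ell(n)
+\mu\tau\sum_\ell\bar\rho_{k\ell}\big[\bw_\ell(n)-\bw_k(n)\big],\\
\bw_k(n+1)&=\sum_\ell a_{\ell k}\,\bpsi_\ell(n+1).
\end{split}
\end{equation}
The matrix $\bA=[a_{\ell k}]$ is left-stochastic, $\cb{C}=[c_{\ell k}]$ is right-stochastic, and both link only neighbors in the same cluster. The weights $\bar\rho_{k\ell}=\bar\rho_{\ell k}\ge0$ link only neighbors in different clusters, and $\tau\ge0$. We set
\[
q_k=\sum_\ell\bar\rho_{k\ell},\qquad \bQ=\big(\diag\{q_k\}-[\bar\rho_{k\ell}]\big)\otimes\bI_L\succeq0,\qquad \bA_I=\bA\otimes\bI_L .
\]

\subsection{Problem formulation}

Let $\bg(n)$, $n\in\mathbb{Z}$, be a stationary Gaussian process with marginal law $\gamma_D$ and correlations $\bR_g(j)=E\{\bg(n+j)\bg^\top(n)\}$. The regressors are
\[
\bx_k(n)=\bphi_k(\bg(n))
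\]
for fixed measurable maps $\bphi_k$. Any joint law of $\bx_1(n),\dots,\bx_N(n)$ can be produced in this way, so the regressors need not be Gaussian or independent over space.

Let $\bGam_m$ be the block lower triangular matrix with blocks $\bR_g(t-j)$, $1\le j\le t\le m$. We measure temporal correlation by
\begin{equation}\label{eq:alpha}
\alpha(\bg)=\sup_m\|\bTh_m\|,\qquad \bTh_m=\bI-\bGam_m^{-1}.
\end{equation}
This is the supremum of $\|\bI-(\sum_{j\ge0}\bR_g(j)z^j)^{-1}\|$ over $|z|<1$, that is, the sup norm of the classical Schur function of the spectral measure~\cite{Simon}. The covariance of $m$ consecutive samples is $\bSig_m=\bGam_m+\bGam_m^\top-\bI$, and therefore
\begin{equation}\label{eq:cov}
\bSig_m=\bGam_m(\bI-\bTh_m\bTh_m^\top)\bGam_m^\top .
\end{equation}
It follows that $0\le\alpha(\bg)\le1$. White processes have $\alpha(\bg)=0$, and the AR(1) process with $\bR_g(j)=b^j\bI$, $j\ge0$, has $\alpha(\bg)=|b|$. If $\sum_{j\ge0}\|\bR_g(j)\|\le c$ and the spectral density is at least $\epsilon\bI$, then~\eqref{eq:cov} gives $\alpha(\bg)^2\le1-\epsilon/c^2$. In particular, $\alpha(\bg)<1$ for every stable vector ARMA process with nonsingular spectrum.

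From now on we fix $\alpha\in[0,1)$, and denote by $\Ga$ the class of processes with $\alpha(\bg)\le\alpha$. We look for the step-sizes that are safe on all of $\Ga$. Define
\[
p=\frac{1+\alpha}{1-\alpha},\qquad \bX_k=\sum_\ell c_{\ell k}\,\bphi_\ell\bphi_\ell^\top,\qquad \bS=\diag\{\bX_k\}+\tau\bQ,\qquad \bB=\bA_I^\top(\bI-\mu\bS).
\]
The last three are matrix-valued functions on $\mathbb{R}^D$. We assume throughout that
\begin{equation}\label{eq:ass}
\bphi_k\in\cL^{2p}\quad\text{and}\quad\bR_k=E\{\bX_k\}\succ0\qquad\text{for all }k.
\end{equation}
For $\alpha=0$, this is the setting of~\cite{CRS} without spatial independence. The weight error $\bv(n)=\col\{\bw_k(n)-\bw_k^\star\}$ satisfies
\begin{equation}\label{eq:err}
\bv(n+1)=\bB(\bg(n))\,\bv(n)-\mu\tau\br+\mu\sum_\ell z_\ell(n)\,\bA_I^\top\col_k\{c_{\ell k}\,\bphi_\ell(\bg(n))\},
\end{equation}
with $\br=\bA_I^\top\bQ\col\{\bw_k^\star\}$.

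\section{Decoupling of correlated regressors}

\subsection{Markov embedding}

For $0\le c<1$, consider the Ornstein--Uhlenbeck operator $T_cf(\by)=\int f(c\by+\sqrt{1-c^2}\,\by')\,d\gamma_D(\by')$, applied entrywise. It multiplies the Hermite polynomials of degree $n$ by $c^n$, so it is self-adjoint and of trace class on $\cL^2$. Put $T=T_\alpha$ and $U=T_{\sqrt\alpha}$, so that $T=U^2$.

Nelson's hypercontractivity theorem~\cite{Nelson} states that $U$ is a contraction from $\cL^2$ to $\cL^{1+1/\alpha}$ and from $\cL^{1+\alpha}$ to $\cL^2$. This extends to vector functions since $\|U\bff\|\le U\|\bff\|$ pointwise. For a matrix function $\bF$, viewed as a multiplication operator, define
\[
\widehat\bF=U\bF U,\qquad \nu_1(\bF)=\|\widehat\bF\|_{\cL^2\to\cL^2},\qquad \nu_2(\bF)=\nu_1(\bF\otimes\bF)^{1/2}.
\]
H\"older's inequality gives $\nu_i(\bF)\le\|\bF\|_{\cL^{ip}}$ for $i=1,2$. By truncation, $\widehat\bF$ is compact whenever $\bF\in\cL^p$.

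The next lemma shows that every process in $\Ga$ is an AR(1) chain interleaved with rotations of a larger space. The rotations come from the lossless embedding of a causal contraction, a standard construction in system theory~\cite{DV}. Factoring a transition operator through the square roots of a simpler one is an idea from Hoeffding inequalities for Markov chains~\cite{LP,FJS}.

\begin{lemma}[Markov embedding]\label{lem:emb}
Let $\bg\in\Ga$, $m\ge1$ and $M=(m+1)D$. There are orthogonal matrices $\bO_1,\dots,\bO_m$ of size $D+M$ with the following property. Given $\bF_t,\bh_t\in\cL^p$ and a deterministic vector $\bv_1=\bxi_1$, define random vectors $\bv_t$ and functions $\bxi_t\in\cL^2(\gamma_{D+M})$ by
\begin{equation}\label{eq:xi}
\bv_{t+1}=\bF_t(\bg(t))\bv_t+\bh_t(\bg(t)),\qquad
\bxi_{t+1}=\big(\widehat\bF_t\bxi_t+U\bh_t\big)\circ\bO_t^\top,
\end{equation}
where $\widehat\bF_t$ and $U$ act on the first $D$ variables. Then, for $t\le m+1$, $\bv_t$ is integrable and $E\{\bv_t\}=\int\bxi_t\,d\gamma_{D+M}$.
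\end{lemma}

\begin{proof}
Let $\bW=\bTh_{m+1}/\alpha$, or $\bW=0$ if $\alpha=0$. This is a strictly block lower triangular contraction. For $\bu\in\mathbb{R}^M$, write $\bo=\bW\bu$. The quadratic form
\[
\sum_{j<t}\|\bu_j\|^2-\sum_{j\le t}\|\bo_j\|^2
\]
depends only on $\bu_1,\dots,\bu_{t-1}$. Setting the other blocks to zero shows that it is nonnegative, so it equals $\|\bJ_t\bu\|^2$ for some $M\times M$ matrix $\bJ_t$. We then have $\|\bo_{t+1}\|^2+\|\bJ_{t+1}\bu\|^2=\|\bu_t\|^2+\|\bJ_t\bu\|^2$ for all $\bu$. An isometry between subspaces extends to the whole space, so there is an orthogonal $\bO_t$ with
\begin{equation}\label{eq:rot}
\bO_t\col\{\bu_t,\bJ_t\bu\}=\col\{\bo_{t+1},\bJ_{t+1}\bu\}\qquad\text{for all }\bu.
\end{equation}

Starting from $\bs_1^-\sim\gamma_{D+M}$, build a Markov chain $\bs_t^-\to\bs_t\to\bs_t^+\to\bs_{t+1}^-=\bO_t\bs_t^+$. Each of the first two transitions replaces the first $D$ coordinates $\by$ by $\sqrt\alpha\,\by+\sqrt{1-\alpha}\,\by'$, with a fresh $\by'\sim\gamma_D$. These two transitions are reversible, with operator $U$. All states are standard and jointly Gaussian. Let $\by_t$ denote the first $D$ coordinates of $\bs_t$.

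We claim that $(\by_t)_{t\le m}$ has the law of $(\bg(t))_{t\le m}$. Fix $j$ and $\cb{b}\in\mathbb{R}^D$. Let $\cb{c}_t=\bR_g(t-j)\cb{b}$ for $t\ge j$ and $\cb{c}_t=0$ for $t<j$, and take $\bu=\sqrt\alpha\,\cb{c}$. The vector $(\bI-\bTh_{m+1})\cb{c}=\bGam_{m+1}^{-1}\cb{c}$ vanishes outside block $j$, so $\cb{c}_t=\sqrt\alpha\,\bo_t$ for $t>j$. Also $\bJ_j\bu=0$. The identity
\[
E\{\bs_t\by_j^\top\}\,\cb{b}=\col\{\cb{c}_t,\bJ_t\bu\}
\]
thus holds at $t=j$. By~\eqref{eq:rot}, the next three transitions map its right side to $\col\{\bu_t,\bJ_t\bu\}$, then to $\col\{\bo_{t+1},\bJ_{t+1}\bu\}$, then to $\col\{\cb{c}_{t+1},\bJ_{t+1}\bu\}$. By induction $E\{\by_t\by_j^\top\}=\bR_g(t-j)$, which proves the claim.

We may therefore replace $\bg(t)$ by $\by_t$. Suppose that $E\{\bv_t|\bs_t^-\}=\bxi_t(\bs_t^-)$. The Markov property and reversibility give
\[
E\{\bv_{t+1}|\bs_t\}=(\bF_tU\bxi_t+\bh_t)(\bs_t),\qquad
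E\{\bv_{t+1}|\bs_t^+\}=(\widehat\bF_t\bxi_t+U\bh_t)(\bs_t^+),
\]
so $E\{\bv_{t+1}|\bs_{t+1}^-\}=\bxi_{t+1}(\bs_{t+1}^-)$. Integrability follows by first doing the same computation for the nonnegative scalars $\|\bF_t\|$, $\|\bh_t\|$ and $\|\bv_1\|$.
\end{proof}

Apply the lemma to $\bv=\bF_m(\bg(m))\cdots\bF_2(\bg(2))\,\bh(\bg(1))$ and, when the factors are in $\cL^{2p}$, to $\bv\otimes\bv$. Since rotations preserve $\cL^2$ norms, we obtain the decoupling inequalities
\begin{equation}\label{eq:dec}
\|E\{\bv\}\|\le\|\bh\|_{\cL^p}\prod_{t=2}^m\nu_1(\bF_t),\qquad
E\{\|\bv\|^2\}\le\sqrt{\dim\bv}\;\|\bh\|_{\cL^{2p}}^2\prod_{t=2}^m\nu_2(\bF_t)^2 .
\end{equation}

\subsection{Effective eigenvalues}

Clearly $\nu_1$ is a seminorm, and $\nu_1(\bI)=\nu_2(\bI)=1$. To study $\nu_2$ for symmetric $\bF\in\cL^{2p}$, identify $\widehat{\bF\otimes\bF}$ with the operator $\cK\bPsi=U[\bF(U\bPsi)\bF]$. It acts on complex matrix functions with the inner product $E\{\tr(\bPsi^*\bPsi')\}$.

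\begin{lemma}\label{lem:semi}
The operator $\cK$ has a positive semidefinite eigenfunction with eigenvalue $\nu_2(\bF)^2$. Moreover, $\nu_2$ is a seminorm on symmetric matrix functions.
\end{lemma}

\begin{proof}
The operator $\cK$ is compact and self-adjoint, and it preserves Hermitian functions. Hence $\|\cK\|$ is the maximum of $|\langle\bPsi,\cK\bPsi\rangle|$ over Hermitian $\bPsi$ of unit norm. Split $\bPsi=\bPsi_+-\bPsi_-$ pointwise into positive and negative parts. Since $\cK$ preserves positive semidefinite functions, replacing $\bPsi$ by $\bPsi_++\bPsi_-$ cannot decrease this quantity, and it keeps the norm. Thus
\[
\nu_2(\bF)=\max_{\bPsi\succeq0,\ \langle\bPsi,\bPsi\rangle=1}\Big(E\big\{\|(U\bPsi)^{1/2}\bF(U\bPsi)^{1/2}\|_{\rm F}^2\big\}\Big)^{1/2}.
\]
A maximizer is the required eigenfunction, and the right side is a maximum of seminorms.
\end{proof}

\begin{lemma}[Effective eigenvalues]\label{lem:eig}
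Let $i\in\{1,2\}$. Let $\bX\in\cL^{ip}$ be positive semidefinite with $E\{\bX\}\succ0$, and let $0\prec\bG\preceq\bI$ be constant. There is a number $\Lambda_i(\bX,\bG)\in(0,\infty)$ such that, for all $\mu>0$,
\[
\nu_i\big(\bG^{1/2}(\bI-\mu\bX)\bG^{1/2}\big)-1\quad\text{has the sign of}\quad\mu\Lambda_i(\bX,\bG)-2 .
\]
For $i=1$, it is given by
\begin{equation}\label{eq:Lam}
\Lambda_1(\bX,\bG)=\big\|V^{1/2}\bX V^{1/2}\big\|_{\cL^2\to\cL^2},\qquad V=2\bG T(\bI+\bG T)^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
For $i=1$, the relevant operator is $Z=\bG T-\mu\bG^{1/2}\widehat\bX\bG^{1/2}$, which is compact and self-adjoint. If $\langle\bff,Z\bff\rangle\ge1$ for a unit $\bff$, then $\langle\bff,T\bff\rangle=1$, so $\bff$ is constant. This contradicts $E\{\bX\}\succ0$. The spectrum of $Z$ therefore lies strictly below $1$. The position of its lower end relative to $-1$ follows from
\[
\bI+Z=(\bI+\bG T)^{1/2}\Big(\bI-\frac\mu2V^{1/2}\bX V^{1/2}\Big)(\bI+\bG T)^{1/2}.
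\]

For $i=2$, the function $\chi(\mu)=\nu_2(\bG^{1/2}(\bI-\mu\bX)\bG^{1/2})$ is convex by Lemma~\ref{lem:semi}. It tends to infinity, as seen by taking $\bPsi$ proportional to $\bI$. The case $i=1$ and convexity give $\nu_1(\bI-\mu(\bX\otimes\bI+\bI\otimes\bX))\le1-c\mu$ for some $c>0$ and all small $\mu$. Hence, for small $\mu>0$,
\[
\chi(\mu)^2\le\nu_2(\bI-\mu\bX)^2\le1-c\mu+\mu^2\nu_2(\bX)^2<1 .
\]
So $\chi$ crosses the level $1$ exactly once on $(0,\infty)$. We call this point $2/\Lambda_2(\bX,\bG)$.
\end{proof}

We abbreviate $\Lambda_i(\bX,\bI)$ as $\Lambda_i(\bX)$. By~\eqref{eq:Lam}, $\Lambda_1$ is increasing and subadditive in $\bX$. When $\alpha=0$, $T$ is the averaging operator and $\Lambda_1(\bX)=\lambda_{\max}(E\{\bX\})$.

\section{Network performance analysis}

We now turn to the stability of~\eqref{eq:atc}. With $i=1$ for the mean and $i=2$ for the mean square, introduce three conditions:
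\begin{enumerate}
\item[(a)] $\bA$ is symmetric positive definite and $0<\mu<2/\Lambda_i(\bS,\bA_I)$;
\item[(b)] $\bA$ is doubly stochastic and $0<\mu<2/\Lambda_i(\bS)$;
\item[(c)] $\bA$ is left-stochastic and $0<\mu<2/\max_k\{\Lambda_i(\bX_k)+2\tau q_k\}$.
\end{enumerate}
Case (a) covers every symmetric rule with $a_{kk}>1/2$. To each case we attach a factor $\beta_i(\mu)$ and a norm on block vector functions, constant vectors included:
\[
\begin{array}{lll}
\text{(a)}&\beta_i=\nu_i\big(\bA_I^{1/2}(\bI-\mu\bS)\bA_I^{1/2}\big),&\|\bxi\|_*=\|\bA_I^{-1/2}\bxi\|_{\cL^2};\\[3pt]
\text{(b)}&\beta_i=\nu_i(\bI-\mu\bS),&\|\bxi\|_*=\|\bxi\|_{\cL^2};\\[3pt]
\text{(c)}&\beta_i=\max_k\big\{\nu_i\big((1-\mu\tau q_k)\bI-\mu\bX_k\big)+\mu\tau q_k\big\},&\|\bxi\|_*=\max_k\|\bxi_k\|_{\cL^2}.
\end{array}
\]
The last norm is the analogue of the block maximum norm used in~\cite{Sayed,CRS2}. Lemma~\ref{lem:eig} gives $\beta_i<1$ in each case. In case (c), note that $\mu\tau q_k<1$ and apply the lemma with step-size $\mu/(1-\mu\tau q_k)$. The function $\bB$ satisfies, respectively,
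\begin{equation}\label{eq:contr}
\text{(a) }\ \nu_i(\bA_I^{-1/2}\bB\bA_I^{1/2})=\beta_i,\qquad
\text{(b) }\ \nu_i(\bB)\le\beta_i,\qquad
\text{(c) }\ \max_k\sum_\ell\nu_i(\bB_{k\ell})\le\beta_i .
\end{equation}
Here (b) uses $\|\bA\|=1$, and (c) uses the triangle inequality for the symmetric blocks
\[
\bB_{k\ell}=a_{\ell k}\big[(1-\mu\tau q_\ell)\bI-\mu\bX_\ell\big]+\mu\tau\sum_ja_{jk}\bar\rho_{j\ell}\,\bI .
\]
Finally, let $\bar\bv=\mu\tau(E\{\bB\}-\bI)^{-1}\br$ be the bias found in~\cite{CRS} for independent regressors.

\begin{theorem}[Stability in the mean]\label{th:mean}
Assume~\eqref{eq:ass}, and let one of (a), (b), (c) hold with $i=1$. Then, for every $\bg\in\Ga$, $E\{\bv(n)\}$ converges geometrically to a limit $\bv_\infty$ that does not depend on the initial condition. If $\mu_0\ge\mu$ satisfies the same condition and $\beta_0=\beta_1(\mu_0)$, then
\begin{equation}\label{eq:bias}
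\|\bv_\infty-\bar\bv\|_*\le\frac{\sqrt{\mu\mu_0}\;\big\|U(\bS-E\{\bS\})\bar\bv\big\|_*}{(1-\beta_0)\sqrt{1-\alpha^2}},
\qquad \|\bar\bv\|_*\le\frac{\mu_0\tau\|\br\|_*}{1-\beta_0}.
\end{equation}
\end{theorem}

For $\alpha=0$, condition~\eqref{eq:old} implies (c), and~\eqref{eq:bias} gives $\bv_\infty=\bar\bv$. This recovers Theorem~1 of~\cite{CRS}. For $\alpha>0$, the same bias formula holds up to $O(\sqrt\mu)$. A bound of this order is known for a single filter with mixing data~\cite{GW}.

\begin{proof}
Let $\bPhi(n,j)=\bB(\bg(n-1))\cdots\bB(\bg(j))$, with $\bPhi(n,n)=\bI$, and let $\bM_n=E\{\bPhi(n,0)\}$. The noise contributions to $\bv(n)$ are integrable by Lemma~\ref{lem:emb} and have zero mean. By stationarity,
\begin{equation}\label{eq:meanrec}
E\{\bv(n)\}=\bM_n\bv(0)-\mu\tau\sum_{j=0}^{n-1}\bM_j\br .
\end{equation}
By~\eqref{eq:contr}, $\widehat\bB$ has norm at most $\beta_1$ for $\|\cdot\|_*$. This remains true on $\cL^2(\gamma_{D+M})$, as one sees by fixing the last $M$ variables in each $\cL^2$ bound. Rotations of the argument preserve $\|\cdot\|_*$, and integration does not increase it. Lemma~\ref{lem:emb} thus gives $\|\bM_n\bu\|_*\le\beta_1^n\|\bu\|_*$, which proves convergence.

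Put $\theta=\mu/\mu_0$, so that $\bB=(1-\theta)\bA_I^\top+\theta\bB_0$, where $\bB_0$ corresponds to $\mu_0$. In all three cases $\bA_I^\top$ is nonexpansive for $\|\cdot\|_*$. Hence $E\{\bB\}$ has norm at most $1-\theta(1-\beta_0)$. This shows that $\bar\bv$ exists and gives the second bound in~\eqref{eq:bias}.

For the first bound we may drop the noise. Then $\bv(n)-\bar\bv$ obeys the first recursion in~\eqref{eq:xi} with $\bF_t=\bB$ and $\bh_t=-\mu\bA_I^\top(\bS-E\{\bS\})\bar\bv$. With $\bzeta=\mu U(\bS-E\{\bS\})\bar\bv$, we have
\[
\bxi_{t+1}\circ\bO_t=\theta\widehat\bB_0\bxi_t+\bA_I^\top\big[(1-\theta)T\bxi_t-\bzeta\big].
\]
Split any $\bxi$ as $\bxi^0+\bxi^\perp$, where $\bxi^0$ is its average over the first $D$ variables. Since $\bzeta^0=0$,
\[
\|T\bxi-\bzeta\|_{\cL^2}^2\le\|\bxi^0\|_{\cL^2}^2+\big(\alpha\|\bxi^\perp\|_{\cL^2}+\|\bzeta\|_{\cL^2}\big)^2\le\|\bxi\|_{\cL^2}^2+\frac{\|\bzeta\|_{\cL^2}^2}{1-\alpha^2}.
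\]
The same holds block by block, and with a constant weighting matrix. Therefore $\eta_t=\|\bxi_t\|_*$ satisfies
\[
\eta_{t+1}\le\theta\beta_0\eta_t+\Big((1-\theta)^2\eta_t^2+\frac{\|\bzeta\|_*^2}{1-\alpha^2}\Big)^{1/2}.
\]
The right side is an increasing contraction in $\eta_t$ that does not depend on the horizon $m$. Its fixed point $\eta$ therefore bounds $\|\bv_\infty-\bar\bv\|_*$. It solves
\[
\theta(1-\beta_0)(2-\theta-\theta\beta_0)\,\eta^2=\frac{\|\bzeta\|_*^2}{1-\alpha^2},
\]
and $2-\theta-\theta\beta_0\ge1-\beta_0$ yields~\eqref{eq:bias}.
\end{proof}

\begin{theorem}[Mean-square stability]\label{th:ms}
Assume~\eqref{eq:ass} and $\bphi_k\in\cL^{4p}$ for all $k$, and let one of (a), (b), (c) hold with $i=2$. Then, for every $\bg\in\Ga$, $E\{\|\bv(n)\|^2\}$ converges to a finite limit that does not depend on the initial condition.
\end{theorem}

\begin{proof}
There is a constant $c$ such that, for all $j<n$ and $\bh\in\cL^{2p}$,
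\begin{equation}\label{eq:l2}
\big(E\{\|\bPhi(n,j+1)\bh(\bg(j))\|^2\}\big)^{1/2}\le c\,\beta_2^{\,n-j-1}\|\bh\|_{\cL^{2p}} .
\end{equation}
In cases (a) and (b), this follows directly from~\eqref{eq:dec} and~\eqref{eq:contr}. In case (c), expand each block of the product as a sum over paths of nodes. Apply Minkowski's inequality, bound each path by~\eqref{eq:dec}, and sum using~\eqref{eq:contr}.

Let $\bu(n)$ be the sum of the two driving terms in~\eqref{eq:err}. Then $\bv(n)=\bPhi(n,0)\bv(0)+\sum_{j=0}^{n-1}\bPhi(n,j+1)\bu(j)$. The first term tends to zero in mean square. By stationarity, the second has the law of $\sum_{j=-n}^{-1}\bPhi(0,j+1)\bu(j)$. This series converges in mean square by~\eqref{eq:l2}, because the noise is independent of $\bg$.
\end{proof}

\begin{theorem}[Exactness of the limits]\label{th:conv}
Assume~\eqref{eq:ass}, and let $\bA$ be symmetric positive definite.
\begin{enumerate}
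\item[(i)] If $\mu>2/\Lambda_1(\bS,\bA_I)$, there is a process $\bg\in\Ga$, with independent coordinates and summable correlations, for which $E\{\bv(n)\}$ is unbounded for almost every initial condition.
\item[(ii)] If $\bphi_k\in\cL^{4p}$ for all $k$ and $\mu>2/\Lambda_2(\bS,\bA_I)$, then for the AR(1) process with $\bR_g(j)=\alpha^j\bI$, $E\{\|\bv(n)\|^2\}$ is unbounded for almost every initial condition.
\end{enumerate}
\end{theorem}

The limits in (a) are thus exact for every topology, clustering, regularization and choice of the maps $\bphi_k$. Taking $\bA=\bI$ shows that (b) gives the largest limits valid for all doubly stochastic matrices. Restricting~\eqref{eq:Lam} to block $k$ gives $\Lambda_1(\bS)\ge\max\{\Lambda_1(\bX_k),\tau q_k\}$. Hence, for the mean, (c) is within a factor $3$ of the largest limit valid for all left-stochastic matrices, and equals it when $\tau=0$.

Part (i) is the harder one. Under AR(1) data, a symmetry can hide the unstable mode from the mean. We expose this mode by adding a very weak correlation at long lags.

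\begin{proof}
Let $\bF=\bA_I^{1/2}(\bI-\mu\bS)\bA_I^{1/2}=\bA_I^{-1/2}\bB\bA_I^{1/2}$ and $\cb{\Pi}_m=\bF(\bg(m))\cdots\bF(\bg(1))$. Two solutions of~\eqref{eq:err} differ by $\bPhi(n,0)$ times the difference of their initial conditions. It therefore suffices to show that $E\{\cb{\Pi}_m\}$, respectively $E\{\|\cb{\Pi}_m\|_{\rm F}^2\}$, is unbounded. The initial conditions with a bounded response then lie in a proper affine subspace.

\smallskip\noindent\emph{Part (ii).} By Lemma~\ref{lem:eig}, $\nu_2(\bF)>1$. The AR(1) process is a reversible Markov chain with operator $T$. Let $\bPsi$ be the unit eigenfunction from Lemma~\ref{lem:semi}, so that $E\{\tr\bPsi\}>0$. For even $m$,
\[
E\{\|\cb{\Pi}_m\|_{\rm F}^2\}=\langle\bI,\cK^m\bI\rangle\ge\nu_2(\bF)^{2m}\big(E\{\tr\bPsi\}\big)^2\longrightarrow\infty .
\]

\noindent\emph{Part (i).} Now $\nu_1(\bF)>1$. If $\alpha=0$, then $E\{\cb{\Pi}_m\}=(E\{\bF\})^m$ has norm $\nu_1(\bF)^m$, and we are done. Let $\alpha>0$. By density of polynomials and continuity in $b$, there are a vector polynomial $\bff$ of unit $\cL^2$ norm and degree $n_0$, and numbers $b\in(0,\alpha)$ and $\beta>1$, such that
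\begin{equation}\label{eq:test}
|\langle T_{\sqrt b}\bff,\ \bF\,T_{\sqrt b}\bff\rangle|>\beta .
\end{equation}
For $\be=(e_j)_{j\ge1}\in\ell^1$, consider the correlations $\bR_g(j)=(b^j+e_j)\bI$, $j\ge1$. At $\be=0$ we have $\|\bTh_m\|\le b$ and $\|\bGam_m^{-1}\|\le2$, and $\be$ changes $\bGam_m$ by at most $\|\be\|_1$ in norm. So there is $\epsilon_0>0$ such that $\sup_m\|\bTh_m\|\le\alpha$ whenever $\|\be\|_1<\epsilon_0$. By~\eqref{eq:cov}, every real $\be$ in this ball defines a process in $\Ga$. Let $P_m(\be)=E\{\tr\cb{\Pi}_m\}$ for that process. Suppose, for a contradiction, that
\begin{equation}\label{eq:hyp}
\sup_m|P_m(\be)|<\infty\qquad\text{for every real $\be$ with }\|\be\|_1<\epsilon_0 .
\end{equation}

\noindent\emph{Step 1: analytic extension.} Let $p_b=(1+b)/(1-b)<p$. By H\"older's inequality, $\|\bF(\by)\|\exp(\eta\|\by\|^2)$ belongs to $\cL^{p_b}$ for some $\eta>0$. We have $\bSig_m(0)\succeq\bI/p_b$ and $\|\bSig_m(\be)-\bSig_m(0)\|\le2\|\be\|_1$, also for complex $\be$. After decreasing $\epsilon_0$, for all $m$ and all complex $\be$ with $\|\be\|_1<\epsilon_0$,
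\[
\|\bSig_m(\be)^{-1}-\bSig_m(0)^{-1}\|\le2\eta,\qquad|\det\bSig_m(\be)|\ge2^{-Dm}\det\bSig_m(0).
\]
The Gaussian density of $(\by_1,\dots,\by_m)$ thus extends holomorphically in $\be$. Its modulus is at most $2^{Dm/2}\prod_t\exp(\eta\|\by_t\|^2)$ times the density at $\be=0$. Apply~\eqref{eq:dec} to scalar functions, with $b$ in place of $\alpha$. It shows that $P_m$ extends holomorphically to the complex ball, with $|P_m|\le c_0^m$ for a constant $c_0$. By Cauchy's estimate, its homogeneous Taylor terms satisfy
\begin{equation}\label{eq:cauchy}
|P_{m,k}(\be)|\le c_0^m\big(\|\be\|_1/\epsilon_0\big)^k,\qquad k\ge0 .
\end{equation}

\noindent\emph{Step 2: terms of fixed order grow subexponentially.} We claim that, for each $k$ and each $\kappa>1$,
\begin{equation}\label{eq:subexp}
\sup\big\{|P_{m,k}(\be)|:\ \be\text{ real},\ \|\be\|_1\le1\big\}=O(\kappa^m).
\end{equation}
We use two classical facts about a polynomial $\pi$ of degree at most $n$ on an interval of length $\delta$~\cite{BE}. By the Remez inequality, if $|\pi|\le1$ on a subset of measure $\delta/2$, then $|\pi|\le8^n$ on the interval. By Markov's inequality, $\max|\pi'|\le(2n^2/\delta)\max|\pi|$.

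Fix a real $\be$ with $\|\be\|_1<\epsilon_0$. Choose $\theta\in(0,1)$ with $8^\theta<\kappa$, and then $\delta\in(0,1/2]$ with $c_0\delta^\theta\le1$. By~\eqref{eq:cauchy}, the polynomial $\pi_m(x)=\sum_{j\le\theta m}P_{m,j}(\be)x^j$ differs from $P_m(x\be)$ by at most $2$ on $[0,\delta]$. By~\eqref{eq:hyp}, $\sup_m|\pi_m(x)|$ is finite at every point of this interval. It is therefore bounded by some $c_1$ on a subset of measure $\delta/2$. The two inequalities give
\[
|P_{m,k}(\be)|\le|\pi_m^{(k)}(0)|\le c_1(2m^2/\delta)^k\,8^{\theta m}\qquad\text{for }m\ge k/\theta .
\]
By homogeneity, the sequence $\kappa^{-m}P_{m,k}$ is pointwise bounded on real $\ell^1$. By polarization, so are the associated symmetric $k$-linear forms. The uniform boundedness principle now gives~\eqref{eq:subexp}.

\smallskip\noindent\emph{Step 3: a weak echo produces exponential growth.} Choose $\vartheta\in(0,1)$ with $\vartheta^{n_0}\beta>1$. For even $m\ge4$, put $\epsilon=\vartheta^m$ and $\omega=\epsilon b^m$. Let $\mathsf{k}_c$ be the Mehler kernel of $T_c$ with respect to $\gamma_D$. Consider the density
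\[
(1-\omega)^D\,\mathsf{k}_{\epsilon b}(\by_m,\by_1)\prod_{t<m}\mathsf{k}_b(\by_t,\by_{t+1})
\]
with respect to $\gamma_D^{\otimes m}$. For $\bF_t\in\cL^{p_b}$, integration against it gives
\begin{equation}\label{eq:trace}
E\{\tr[\bF_m(\by_m)\cdots\bF_1(\by_1)]\}=(1-\omega)^D\Tr\big[T_\epsilon(T_{\sqrt b}\bF_mT_{\sqrt b})\cdots(T_{\sqrt b}\bF_1T_{\sqrt b})\big].
\end{equation}
For bounded $\bF_t$, this is the trace formula for a product of Hilbert--Schmidt kernels. The general case follows by truncation, applied first to the scalars $\|\bF_t\|$ to obtain integrability.

Since $\Tr T_\omega=(1-\omega)^{-D}$ on scalar functions, the density has mass one. It is centered Gaussian, and its $D$ coordinate processes are independent. In the Hermite basis in dimension one,
\[
\Tr[T_u\,y\,T_w\,y]=\sum_{n\ge0}u^n\big((n+1)w^{n+1}+nw^{n-1}\big)=\frac{u+w}{(1-uw)^2}.
\]
Taking $u=\epsilon b^{m-j}$ and $w=b^j$, with $T_1$ the identity, we obtain
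\[
E\{\by_{t+j}\by_t^\top\}=\frac{b^j+\epsilon b^{m-j}}{1-\omega}\,\bI,\qquad 1\le t\le t+j\le m .
\]
Let $\sigma^2=(1+\omega)/(1-\omega)$. The vectors $\by_t/\sigma$ are standard, and their correlations correspond to
\[
e^{(m)}_j=\frac{\epsilon b^{m-j}-\omega b^j}{1+\omega}\quad(j<m),\qquad e_j^{(m)}=0\quad(j\ge m),\qquad\|\be^{(m)}\|_1\le\frac{\vartheta^m}{1-b}.
\]
Let $Z_m=T_{\sqrt b}\,\bF(\cdot/\sigma)\,T_{\sqrt b}$. Since $\sigma\ge1$, a change of variables shows that $\bF(\cdot/\sigma)\in\cL^p$. As $\sigma\to1$, the same change of variables, dominated convergence and~\eqref{eq:test} give $|\langle\bff,Z_m\bff\rangle|>\beta$ for large $m$. Now $Z_m^m\succeq0$, and $T_\epsilon$ dominates $\epsilon^{n_0}$ times the projection onto $\bff$. By~\eqref{eq:trace} and Jensen's inequality, for large even $m$,
\begin{equation}\label{eq:grow}
P_m(\be^{(m)})=(1-\omega)^D\Tr[T_\epsilon Z_m^m]\ge(1-\omega)^D\epsilon^{n_0}|\langle\bff,Z_m\bff\rangle|^m\ge\tfrac12(\vartheta^{n_0}\beta)^m .
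\end{equation}

Finally, fix $k_0$ with $c_0\vartheta^{k_0}<1$. By~\eqref{eq:cauchy}, the terms $P_{m,k}(\be^{(m)})$ with $k\ge k_0$ have a bounded sum. By~\eqref{eq:subexp}, the remaining terms are $O(\kappa^m)$ for every $\kappa>1$. This contradicts~\eqref{eq:grow}, so~\eqref{eq:hyp} fails for some $\be$.
\end{proof}

\section{Examples}

\subsection{Bounded regressors}

Suppose that $\bX_k\preceq b_k\bI$. For $\bG=\bI$, the operator $V$ in~\eqref{eq:Lam} fixes constants and has norm $c=2\alpha/(1+\alpha)$ on their orthogonal complement. Hence $V\preceq c\bI+(1-c)T_0$, and
\[
\Lambda_1(\bX_k)=\|\bX_k^{1/2}V\bX_k^{1/2}\|\le c\,b_k+(1-c)\lambda_{\max}(\bR_k).
\]
By Theorem~\ref{th:mean}, the network converges in the mean for every left-stochastic $\bA$ and every $\bg\in\Ga$ if
\[
\mu\Big[\frac{1-\alpha}{1+\alpha}\,\lambda_{\max}(\bR_k)+\frac{2\alpha}{1+\alpha}\,b_k+2\tau q_k\Big]<2\qquad\text{for all }k.
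\]

\subsection{Gaussian regressors}

Let $\cb{C}=\bI$, let $\bA$ be symmetric positive definite, and let $\col\{\bphi_k(\by)\}=\cb{P}\by$ be linear. Define the $N\times N$ matrices $\cb{\Omega}=[E\{\bx_k^\top(n)\bx_\ell(n)\}]$ and $\bV_n=2\alpha^n\bA(\bI+\alpha^n\bA)^{-1}$, and the numbers
\[
\lambda=\lambda_{\max}(\cb{P}\cb{P}^\top),\qquad h=\frac{\lambda}{1-\alpha},\qquad t_\alpha=\lambda_{\max}(\bV_1\odot\cb{\Omega}).
\]

\begin{proposition}\label{prop:gauss}
$\ t_\alpha\le\Lambda_1(\bS,\bA_I)\le\big(\sqrt{t_\alpha+\alpha h}+\sqrt h\big)^2+2\tau\max_kq_k$.
\end{proposition}

\begin{proof}
Write $\bS=\cX\cX^\top+\tau\bQ$, where $\cX=\diag\{\bphi_k\}$ has size $NL\times N$. Since $\|V\|\le1$ and $0\preceq\bQ\preceq2\max_kq_k\,\bI$, it suffices to bound $\|V^{1/2}\cX\|^2$. In this proof, norms of functions are $\cL^2$ norms. On Hermite degree $n$, $V$ acts as $\bV_n\otimes\bI_L$. For constant $\bu\in\mathbb{R}^N$ this gives $\|V^{1/2}\cX\bu\|^2=\bu^\top(\bV_1\odot\cb{\Omega})\bu$, which proves the lower bound.

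Let $\partial_{kj}$ be the derivative along row $(k,j)$ of $\cb{P}$. Multiplication by the $j$-th entry of $\bphi_k$ equals $\partial_{kj}+\partial_{kj}^*$. Accordingly $\cX=\cX_-+\cX_+$, where $\cX_-$ lowers the Hermite degree by one and $\cX_+$ raises it by one. By orthogonality, each part can be bounded degree by degree. Let $\bu$ have unit norm and Hermite degree $n$, so that $\sum_{k,\ell,j}\|\partial_{\ell j}u_k\|^2\le\lambda n$.

We have $\|\bV_0\|\le1$, $\|\bV_n\|\le2\alpha^n$, and $2(n+1)\alpha^n(1-\alpha)\le1$ for $n\ge1$. Hence $\|V^{1/2}\cX_-\bu\|^2\le\lambda n\|\bV_{n-1}\|\le h$ for $n\ge1$, while $\cX_-\bu=0$ for $n=0$. The commutation relations give
\[
\|V^{1/2}\cX_+\bu\|^2=\sum_{k,\ell}[\bV_{n+1}]_{k\ell}\Big(\Omega_{k\ell}\langle u_k,u_\ell\rangle+\sum_j\langle\partial_{\ell j}u_k,\partial_{kj}u_\ell\rangle\Big)
\le t_\alpha+\lambda n\|\bV_{n+1}\|\le t_\alpha+\alpha h .
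\]
Here we used $\bV_{n+1}\preceq\bV_1$, the Schur product theorem and the Cauchy--Schwarz inequality. Adding the norms of the two parts proves the upper bound.
\end{proof}

For spatially independent nodes, $\lambda=\max_k\lambda_{\max}(\bR_k)$ and $t_\alpha=\max_k[\bV_1]_{kk}\tr\bR_k$. At $\alpha=0$, the upper bound is then the denominator of~\eqref{eq:old}. Now fix $\alpha>0$ and the network, and let $L$ grow with $\lambda$ bounded and $\max_k\tr\bR_k\to\infty$. The exact limit for convergence in the mean becomes
\begin{equation}\label{eq:long}
\frac{2}{\Lambda_1(\bS,\bA_I)}=\frac{1+o(1)}{\max_k\big\{[\alpha\bA(\bI+\alpha\bA)^{-1}]_{kk}\,\tr\bR_k\big\}} .
\end{equation}
It tends to zero, whereas the bound in~\eqref{eq:old} does not. For one node with $\bR_1=\bI$, $L=1000$ and $\alpha=0.1$, Proposition~\ref{prop:gauss} places the limit between $0.0094$ and $0.011$, while~\eqref{eq:old} allows any $\mu<2$.

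Expression~\eqref{eq:long} also quantifies the benefit of cooperation. Take $\bR_k=\bI$ and $\tau=0$. With white data, the limit is $2$ for every symmetric positive definite $\bA$. With correlated data and long filters, moving from $\bA=\bI$ toward exact averaging within clusters of size $N_c$ multiplies the limit by a factor that approaches $N_c$.

\section{Conclusion and perspectives}

We determined the exact step-size limits of clustered multitask diffusion LMS, in the mean and in the mean square, for symmetric positive definite combination matrices and a given level of correlation. We also gave sufficient conditions and a bias estimate for all left-stochastic matrices. The limits are worst-case over $\Ga$, so a particular process may tolerate a larger step-size. Noiseless tapped delay lines have $\alpha(\bg)=1$ and are not covered. Extending the results to them, and finding the exact limit for a given nonsymmetric combination matrix, are left for future work.

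\end{document}
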